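# Model Selection Criteria for Regular Missing-Data Models at Linear Monte Carlo Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Ibrahim, Zhu, and Tang (2008) obtained information criteria from the EM algorithm through a Hermite approximation to the *H*-function. Their consistency theorem refers to the approximate likelihood, and we show that their criterion can be inconsistent for any prescribed sequence of Hermite orders. We develop a corrected criterion that needs $O_p(n)$ Monte Carlo draws in total for $n$ subjects, once the models have been fitted. We assume iid subjects, finitely many regular models, moment and overlap conditions, and exact sampling of the missing data given the observed data. The models may be misspecified and nonnested, may have different missing variables, and need not be smooth in those variables. The consistency theorem then holds for the true observed-data likelihood. Moreover, for AIC, BIC, and every other nonrandom penalty of order $o(n)$, the selected model minimizes the exact criterion up to $o_p(1)$. For AIC, no procedure based on draws and density evaluations achieves this for all such models within a prescribed budget of order $o(n)$. A second criterion attains the same accuracy in nonidentifiable models with any budget growing faster than $n$, provided that some candidate is correct and that Donsker, separation, and overlap conditions hold.

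**Keywords:** EM algorithm; *H*-function; Likelihood ratio; Missing data; Monte Carlo complexity; Nonnested models.

## 1. INTRODUCTION

Models with missing responses, missing covariates, or latent variables are commonly fitted by the EM algorithm (Dempster, Laird, and Rubin 1977), which never evaluates the observed-data likelihood. The Akaike information criterion (AIC) and the Bayesian information criterion (BIC) do require that likelihood, and to high precision. Its logarithm is a sum of $n$ intractable terms, whereas the penalties are of order $1$ and $\log n$. A small bias in each term can overwhelm either penalty. Even unbiased estimates, based on $S$ independent draws per subject with a fixed variance per draw, leave an error of order $(n/S)^{1/2}$. Making this error vanish takes more than order $n^2$ draws in all.

Ibrahim, Zhu, and Tang (2008), hereafter IZT, approximated the conditional density of the missing data by a Hermite expansion of order $k$, which gives the criterion $\mathrm{IC}_{\tilde H(k),Q}$. Their Theorem 3 parallels the consistency theory for exact likelihoods (Nishii 1988; Sin and White 1996). However, it ranks models by a quantity that includes the approximation error. Its statement on parsimony under BIC also assumes that the $Q$-functions of the two models differ by $O_p(1)$, and that the approximate $H$-functions do too.

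Other work treats related questions. Cavanaugh and Shumway (1998), Claeskens and Consentino (2008), and Shimodaira and Maeda (2018) built criteria around the complete-data likelihood. Jiang, Nguyen, and Rao (2015) proved consistency of a procedure that selects the model within the EM iterations. For nested hypotheses, Meng and Rubin (1992) and Chan and Meng (2022) obtained likelihood ratio tests from multiple imputations, and Ogden (2017) showed that an approximate likelihood reproduces the likelihood ratio if its score and information are uniformly accurate enough. Zens, Steel, and Szabó (2026) proved consistency of a variational criterion when the approximate log-likelihood is within $o_p(1)$ of the exact one, a condition that they verified for probit and related models but that can fail elsewhere. We know of no earlier method that reproduces the exact criterion at linear cost for general nonnested, misspecified models.

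In this article we give such a method for iid data and regular models. The difficult case is that of two models with the same limiting fit to the observed data but different descriptions of the missing data. Their likelihood ratio statistic is $O_p(1)$, and there is no reason for their Monte Carlo errors to cancel. We show that the statistic is asymptotically a quadratic function of finitely many regression coefficients, which can be estimated from a bounded average number of draws per subject. This strengthens Theorem 3 of IZT in two ways. Its conclusions hold for the true likelihood, with no hypothesis on differences of $Q$- or $H$-functions. In addition, the method follows the decision of the exact criterion even when that decision remains random in the limit, as it does for AIC.

Section 2 constructs the criteria and states four theorems, of which Theorem 2 is the main one. Section 3 gives two examples, and Section 4 discusses limitations. Proofs are in the Appendix.

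## 2. EM-BASED CRITERIA AT LINEAR COST

### 2.1 EM Algorithm and the Exact Criterion

Let $y_1,\dots,y_n$ be iid with law $F$. Here $y_i$ contains everything observed on subject $i$, including covariates and the missingness pattern. We consider finitely many models $\mathcal M_t$. Model $\mathcal M_t$ has complete-data density $g_t(y,z;\theta)$, $\theta\in\mathbb R^{d_t}$, where the missing data $z$ range over a space that may depend on $t$. All sample spaces are standard Borel, and integrals in $z$ are taken with respect to a $\sigma$-finite measure. A complete case is represented by a single dummy value of $z$. Put

$$
\ell_t(y;\theta)=\log\int g_t(y,z;\theta)\,dz,\qquad p_t(z\mid y;\theta)=g_t(y,z;\theta)e^{-\ell_t(y;\theta)} .
$$

Let $\hat\theta_t$ be the EM estimate and $p_{ti}=p_t(\cdot\mid y_i;\hat\theta_t)$. At convergence, the $Q$- and $H$-functions are $Q_t=\sum_i\int p_{ti}\log g_t(y_i,\cdot\,;\hat\theta_t)$ and $H_t=\sum_i\int p_{ti}\log p_{ti}$. The exact criterion with penalty $\hat c_t$ is

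$$
\mathrm{IC}_t=-2\sum_{i=1}^n\ell_t(y_i;\hat\theta_t)+\hat c_t , \tag{1}
$$

which equals $-2Q_t+2H_t+\hat c_t$ when these terms are finite. The choices $\hat c_t=2d_t$ and $\hat c_t=d_t\log n$ give AIC and BIC.

IZT replaced $\log p_{ti}$ in $H_t$ by $\log\tilde g_{ti}$, where $\tilde g_{ti}$ is a squared polynomial of degree $k$ times the normal density with the mean and covariance of $p_{ti}$. The polynomial minimizes the Kullback–Leibler divergence $\mathrm{KL}(p_{ti},\tilde g_{ti})$. Thus, even without Monte Carlo error, their criterion for $\mathcal M_t$ is

$$
\mathrm{IC}_{\tilde H(k),Q}=\mathrm{IC}_t-2\sum_{i=1}^n \mathrm{KL}(p_{ti},\tilde g_{ti}). \tag{2}
$$

We assume that independent draws from $p_{ti}$ are available. Cost is measured in *draws*. One draw is a simulated value of $z$, together with the evaluation at that value of the densities involved and, if needed, of the first two $\theta$-derivatives of $\log g_t$.

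### 2.2 Correcting the Approximation to the *H*-Function

Fix a model and a subject, and write $g(z)=g_t(y_i,z;\hat\theta_t)$, $p=p_{ti}$, and $\ell=\log\int g$. We use two densities that can be evaluated and sampled.

- The *working density* $h=h_{ti}$ is any approximation to $p$, such as a Hermite density. It may depend on the data and on earlier draws.
- The *reference density* $q=q_t(\cdot\mid y_i;\hat\theta_t)$ only has to overlap $p$. The fitted covariate distribution is a natural choice.

Define $\alpha=\int\min(p,q)$ and $\delta=\int|p-h|$. The following steps use fresh, independent draws.

*Step 1.* Let $q_1=h$ and $q_j=q$ for $j\ge2$. In round $j$, draw $z\sim p$ and $z'\sim q_j$. Stop in the first round in which $g(z)q_j(z')\le e\,g(z')q_j(z)$, and set $L_0=\log\{g(z)/q_j(z)\}$.

*Step 2.* Draw $z\sim p$ and a uniform variable $u$ on $(0,1)$ repeatedly. Let $N_1$ be the first trial with $u\,g(z)\le e^{L_0}(q+h)(z)$.

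*Step 3.* Draw $z\sim(q+h)/2$ and a uniform $u$ repeatedly. In this one sequence, let $N_2$ be the first trial with $u\,(q+h)(z)\le e^{-L_0}g(z)$, and let $N_3$ be the first trial with $u\,(q+h)(z)\le h(z)$.

*Step 4.* With $\eta(N)=\sum_{1\le j<N}1/j$, return

$$
L=L_0+\eta(N_1)-\eta(N_2)+\eta(N_3). \tag{3}
$$

If $h$ is the Hermite density and step 1 stops at once, then $L_0$ is the one-draw version of the IZT estimate of $\ell$. The other terms remove its bias.

**Lemma 1.** *If $\alpha>0$, then $EL=\ell$, the expected number of draws is at most $44\alpha^{-3}$, and $\{\operatorname{var}(L)\}^2\le C\delta\alpha^{-3}$ for an absolute constant $C$.*

This lemma is a tool assembled from known ideas. It combines the acceptance-ratio identity (Bennett 1976; Meng and Wong 1996), inverse binomial sampling (DeGroot 1959; van Opheusden, Acerbi, and Ma 2020), and a defensive mixture with a control variate (Owen and Zhou 2000). Rischard, Jacob, and Pillai (2018) gave a different unbiased estimator of a log normalizing constant.

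Write $\delta_{ti}=\int|p_{ti}-h_{ti}|$, and call the working densities *consistent* if $n^{-1}\sum_i\delta_{ti}\to0$ in probability for each $t$. No rate is required. Consistency can be obtained from one draw per subject by pooling, in the spirit of nonparametric importance sampling (Zhang 1996).

To do so, let $\mathcal U_n$ and $\mathcal V_n$ be nonrandom finite partitions of the spaces of $y$ and $z$. Each sequence is assumed to be *refining*: every partition refines its predecessor, and together they generate the Borel sets. Let $\rho$ be a fixed positive density that can be sampled within each cell $V\in\mathcal V_n$, with known cell probabilities $\rho(V)>0$. Draw $z_i\sim p_{ti}$. Let $n_U$ count the $y_i$ in $U$, and let $n_{UV}$ count the $(y_i,z_i)$ in $U\times V$. Set

$$
h_{ti}(z)=\frac{n_{UV}}{n_U}\,\frac{\rho(z)}{\rho(V)}\qquad(y_i\in U,\ z\in V). \tag{4}
$$

Lemma 2 below shows that this choice is consistent.

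### 2.3 Development of the Criterion

Consider two models $\mathcal M_1$ and $\mathcal M_2$. Write $\phi=(\theta_1,\theta_2)$, $\lambda(y;\phi)=\ell_1(y;\theta_1)-\ell_2(y;\theta_2)$, and $c_{21}=\hat c_2-\hat c_1$. Then

$$
\mathrm{dIC}_{21}=\mathrm{IC}_2-\mathrm{IC}_1=R_n+c_{21},\qquad R_n=2\sum_{i=1}^n\lambda(y_i;\hat\phi).
$$

For each subject, compute $\Lambda_i=L_{1i}-L_{2i}$ from (3), and an independent copy $\Lambda_i'$. Take two further draws $z_{ti},z_{ti}'\sim p_{ti}$ for $t=1,2$. Let $\psi_{ti}=\partial_\theta\log g_t(y_i,z_{ti};\hat\theta_t)$ and $\psi_i=(\psi_{1i}^T,-\psi_{2i}^T)^T$, and define $\psi_{ti}'$ and $\psi_i'$ in the same way from $z_{ti}'$. Form

$$
\hat\omega=\frac1n\sum_i\Lambda_i\Lambda_i',\qquad
\hat\gamma=\frac1n\sum_i\psi_i\Lambda_i,\qquad
\hat G=\frac1{2n}\sum_i(\psi_i\psi_i'^T+\psi_i'\psi_i^T),
$$

$$
\hat A_t=-\frac1n\sum_i\Big\{\partial_\theta^2\log g_t(y_i,z_{ti};\hat\theta_t)+\tfrac12(\psi_{ti}-\psi_{ti}')(\psi_{ti}-\psi_{ti}')^T\Big\},
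$$

and $\hat J=\operatorname{diag}(\hat A_1,-\hat A_2)$. The matrix $\hat A_t$ comes from the identity of Louis (1982). Using independent simulations for the two factors of a product is a device from the method of simulated moments (McFadden 1989).

For a symmetric matrix $M$, let $M^\dagger$ be obtained by inverting the eigenvalues that exceed $n^{-1/4}$ in absolute value and replacing the others by zero. Put

$$
\hat x=\hat G^\dagger\hat\gamma,\qquad \hat P=I-\hat G^\dagger\hat G,\qquad \hat K=\hat J-\hat J(\hat P\hat J\hat P)^\dagger\hat J,
$$

and define

$$
\hat R_n=\begin{cases}2\sum_i\Lambda_i,&\hat\omega>n^{-1/4},\\[2pt] n\,\hat x^T\hat K\hat x,&\hat\omega\le n^{-1/4},\end{cases}
\qquad\widehat{\mathrm{dIC}}_{21}=\hat R_n+c_{21}. \tag{5}
$$

The test based on $\hat\omega$ asks whether the two fitted observed-data densities are distinguishable, as in the two-step procedure of Vuong (1989). If they are not, then $\lambda(y;\hat\phi)$ is nearly a linear combination of the scores, and $\hat x$ estimates its coefficients. The scores of the two models are usually collinear, so only some directions are identified. The Schur complement $\hat K$ accounts for the remaining directions by means of the likelihood equations.

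With several models, compute (5) once for each pair, and set $\widehat{\mathrm{dIC}}_{st}=-\widehat{\mathrm{dIC}}_{ts}$ and $\widehat{\mathrm{dIC}}_{tt}=0$. The draws for a model are reused in all of its comparisons. We select

$$
\hat t\in\arg\min_t\ \max_s\ \widehat{\mathrm{dIC}}_{ts}. \tag{6}
$$

### 2.4 General Theoretical Development

For each model, we assume that there are a point $\theta_{*t}$, an open ball centered at it, and a function $B\ge1$ with $EB(y)<\infty$ such that the following hold for $F$-almost all $y$ and all $\theta$ in the ball.

(C1) $\hat\theta_t\to\theta_{*t}$ and $n^{-1/2}\sum_i\partial_\theta\ell_t(y_i;\hat\theta_t)\to0$ in probability.

(C2) $\ell_t(y;\cdot)$ is three times continuously differentiable, and $\ell_t(y;\theta_{*t})^2+\|\partial^3_\theta\ell_t(y;\theta)\|\le B(y)$. Moreover, $E\partial_\theta\ell_t(y;\theta_{*t})=0$, and $A_t=-E\partial_\theta^2\ell_t(y;\theta_{*t})$ is positive definite.

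(C3) The set $\{z:g_t(y,z;\theta)>0\}$ does not depend on $\theta$. The function $g_t$ is twice continuously differentiable in $\theta$, its integral over $z$ may be differentiated twice under the integral sign, and

$$
\int\big\{\|\partial_\theta\log g_t\|^4+\|\partial_\theta^2\log g_t\|^2\big\}\,p_t(z\mid y;\theta)\,dz\le B(y).
$$

(C4) $\big[\int\min\{p_t(z\mid y;\theta),q_t(z\mid y;\theta)\}\,dz\big]^{-3}\le B(y)$.

Conditions (C1) and (C2) are the usual ones for a possibly misspecified likelihood. Condition (C3) controls the Monte Carlo noise in the scores, and (C4) is the overlap condition. None of them involves smoothness in $z$, accuracy of a Hermite expansion, or any relation between the missing data of different models.

By Lemma 1, when $\hat\theta_t$ lies in its ball, the conditional expected number of draws for $\mathcal M_t$ is at most $91\sum_iB(y_i)$, including the draws in (4). The total cost is therefore $O_p(n)$.

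**Lemma 2.** *Under (C1)–(C3), if $|\mathcal U_n||\mathcal V_n|=o(n)$, then the working densities (4) are consistent.*

Write $\lambda_*(y)=\lambda(y;\phi_*)$ and $s(y)=\partial_\phi\lambda(y;\phi_*)$. Let $G=E\,ss^T$, $J=\operatorname{diag}(A_1,-A_2)$, and $\xi\sim N(0,G)$. We call the two models *tied* if $\lambda_*=0$ almost surely. In particular, two models that both recover the true observed-data density are tied.

**Theorem 1.** *Suppose that both models satisfy (C1)–(C4).*

**a.** *For arbitrary working densities, $\widehat{\mathrm{dIC}}_{21}-\mathrm{dIC}_{21}$ is $O_p(1)$ if the models are tied and $O_p(n^{1/2})$ otherwise.*

**b.** *For consistent working densities, $\widehat{\mathrm{dIC}}_{21}-\mathrm{dIC}_{21}$ is $o_p(1)$ if the models are tied and $o_p(n^{1/2})$ otherwise.*

For tied models, $R_n$ converges in law to $\xi^TJ^{-1}\xi$. For other pairs, its magnitude is at least of order $n^{1/2}$ (Vuong 1989). Part b therefore makes the Monte Carlo error negligible on the relevant scale in each case. This gives our main result.

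**Theorem 2.** *Suppose that every candidate satisfies (C1)–(C4). For arbitrary working densities, $\Pr(\widehat{\mathrm{dIC}}_{21}>0)\to1$, so that $\mathcal M_1$ is preferred, in each of the following cases:*

**a.** *$E\lambda_*>0$ and $c_{21}=o_p(n)$.*

**b.** *$E\lambda_*=0$ and $n^{-1/2}c_{21}\to\infty$ in probability.*

**c.** *The models are tied and $c_{21}\to\infty$ in probability.*

*For consistent working densities, such as those of Lemma 2, the following also hold:*

**d.** *If each penalty is the sum of a nonrandom $o(n)$ term and an $o_p(n^{1/2})$ term, then*

$$
\mathrm{IC}_{\hat t}-\min_t\mathrm{IC}_t\to0\quad\text{in probability.} \tag{7}
$$

**e.** *Suppose that the penalties are nonrandom and $o(n)$, and that no tied pair of distinct candidates has both $\xi^TJ^{-1}\xi=0$ almost surely and $\liminf_n|c_{21}|=0$. Then, with probability tending to 1, $\hat t$ is the unique minimizer of $\mathrm{IC}_t$.*

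Parts a–c correspond to the three parts of Theorem 3 of IZT. (We read their parts b and c as selecting the simpler model, in agreement with their commentary.) Here $E\lambda_*$ is the difference between the true Kullback–Leibler divergences of the two models from $F$, and no order conditions are imposed on $Q$ or $\tilde H$. These parts hold with Hermite working densities of any order, including $k=0$.

Parts d and e have no counterpart in IZT, and they cover AIC as well as BIC. The exception in part e is the case in which the exact difference itself tends to zero along a subsequence. Because (7) is a convergence in probability, it remains true under sampling laws contiguous to $F^n$. It therefore also applies to local alternatives.

The next theorem shows that the linear order of the cost cannot be lowered. For a Borel function $b:(0,1]\to[1/4,3/4]$, let $\mathcal M_1(b)$ be the model without free parameters in which $z$ is uniform on $(0,1]$ and $y\mid z$ is Bernoulli with mean $b(z)$. Let $\mathcal M_2$ be the Bernoulli model with a free mean and no missing data, and generate the data from $\mathcal M_1(b)$. These pairs satisfy (C1)–(C4) with a uniform reference density and a constant $B$ that does not depend on $b$.

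A *query* is an evaluation of $b$ at a chosen point, a draw from $p_1(\cdot\mid y)$ for a chosen $y$, or a draw of $(y,z)$ from $\mathcal M_1(b)$. A procedure may be randomized and may choose its queries adaptively, but it learns about $b$ only from the data and the queries.

**Theorem 3.** *Let $m_n=o(n)$. Suppose that a procedure selects a model $\tilde t$ using at most $m_n$ queries in expectation, for every $b$. Then there is a fixed $b$ for which*

$$
\limsup_n\ \Pr\big(\mathrm{AIC}_{\tilde t}-\min_t\mathrm{AIC}_t>1\big)>0 .
$$

Theorem 3 concerns property (7). It does not say that consistency alone requires linear cost.

### 2.5 Nonidentifiable Models

The conditions of IZT, like (C1) and (C2), exclude boundary parameters and loss of identifiability. When some candidate is correct, these restrictions can be removed at an arbitrarily slowly growing cost per subject. Let $F$ have density $f$, and for functions of $y$ let $\|\cdot\|$ be the norm of $L^2(F)$. Suprema over classes of functions are assumed measurable.

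(D1) For every $t$ and $\theta$, $e^{\ell_t(\cdot;\theta)}$ is a probability density for $y$ from which we can simulate, and (C4) holds over the whole parameter space.

(D2) Every model is of one of the following two kinds, and at least one is of the second kind.

- *Incorrect:* for some $\kappa>0$, $\sum_i\{\log f(y_i)-\ell_t(y_i;\hat\theta_t)\}\ge\kappa n$ with probability tending to 1.
- *Correct:* the model contains $f$, its densities vanish where $f$ does, and $\hat\theta_t$ maximizes the likelihood. Moreover, each function $w_\theta=(e^{\ell_t(\cdot;\theta)}/f)^{1/2}-1$ equals $\|w_\theta\|$ times a member of a class $\mathcal W_t$ of unit-norm functions, and $\mathcal W_t$ is $F$-Donsker with a square-integrable envelope.

Donsker conditions of this type underlie likelihood theory without identifiability (Gassiat 2002; Liu and Shao 2003).

The criterion has two stages. First, compute (3) with $h=q$, and retain the models for which $\sum_iL_{ti}\ge\max_s\sum_iL_{si}-n^{3/4}$. Second, simulate $m_n$ observations from each retained fitted model. For a refining sequence $\mathcal U_n$, let $\tilde F_t(U)$ be the simulated proportion in the cell $U$, and put

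$$
T_t=\sum_{U\in\mathcal U_n}\frac{\{n_U-n\tilde F_t(U)\}^2}{n_U+n^{3/4}} . \tag{8}
$$

Select the retained model with the smallest $T_t+\hat c_t$. Corander, Remes, and Koski (2022) also used simulated cell probabilities for model choice, with categorical data. Our target is the exact criterion for the ungrouped data.

**Theorem 4.** *Assume (D1) and (D2), $|\mathcal U_n|=o(n^{1/4})$, and $n|\mathcal U_n|^2/m_n\to0$. With probability tending to 1, exactly the correct models are retained. For any two correct models,*

$$
(T_s+\hat c_s)-(T_t+\hat c_t)=\mathrm{IC}_s-\mathrm{IC}_t+o_p(1).
$$

*Consequently, the selected model satisfies (7) whenever the penalties are $o_p(n)$.*

Suitable partitions exist whenever $m_n/n\to\infty$, however slowly.

## 3. EXAMPLES

### 3.1 Missing-at-Random Covariates in Logistic Regression

Consider the models in Section 3.2 of IZT. A binary response has logit $\beta_0+\beta_1x+\beta_2w+\beta_3xw$, with some coefficients possibly set to zero. The standard normal covariate $w$ is always observed, and $x\sim N(\mu,\tau^2)$ is missing at random.

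For an incomplete case, let $q$ be the $N(\mu,\tau^2)$ density. Then $g=q\pi$, where $0<\pi<1$ is the Bernoulli likelihood. By Jensen's inequality, locally uniformly in the parameters,

$$
e^{\ell}=\int q\pi\ge\exp\int q\log\pi\ge C^{-1}e^{-C|w|}.
$$

Because $q\pi\le p\le qe^{-\ell}$, we have $\alpha\ge e^\ell$, and each conditional moment of $x$ is at most $Ce^{C|w|}$. The derivatives of $\log g$ grow at most polynomially in $x$ and $w$. Hence the bounds in (C2)–(C4) hold with $B$ of the form $Ce^{C|w|}$ for incomplete cases and a polynomial for complete cases. Theorems 1 and 2 then require only a consistent maximum likelihood estimate and a nonsingular information matrix, both of which IZT assume.

### 3.2 Tied Models With Different Missing-Data Distributions

Models that differ in their assumptions about the missing data can fit the observed data identically (Molenberghs, Beunckens, Sotto, and Kenward 2008). By (2), the Hermite criterion then favors the model whose conditional densities are harder to approximate. Increasing $k$ does not always help.

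**Proposition 1.** *Let $k_n$ be any nonrandom sequence of orders, and let $c_{21}=o(n)$ be any nonrandom penalty difference. There are two correctly specified models with $d_1<d_2$, satisfying (C1)–(C4), such that $\mathrm{IC}_{\tilde H(k_n),Q}$, computed without Monte Carlo error, selects $\mathcal M_2$ for all large $n$, whatever the data.*

The proposition does not contradict Theorem 3 of IZT, because that theorem refers to the approximate likelihood. For the same pair, Theorem 2c shows that (5) with the BIC penalty selects $\mathcal M_1$ with probability tending to 1, even with $k=0$.

## 4. DISCUSSION

Under (C1)–(C4), the exact AIC or BIC can be minimized to within $o_p(1)$ with a bounded average number of draws per subject. Neither log-likelihood has to be computed to that accuracy.

The assumptions are not weaker than those of IZT in every respect. We require identically distributed subjects, stronger moment bounds, and overlap with a reference density. We also use exact draws, so the effect of Markov chain sampling is not covered, and we do not count the cost of fitting the models. The results are asymptotic for a fixed finite family and a fixed law, or laws contiguous to it. They are not uniform in $F$, and the constants may be large when many variables are missing. We have not studied finite-sample performance, which will depend on the thresholds in (5) and on the partitions.

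Finally, agreement with the exact criterion does not make an untestable missing-data assumption testable. The caution of IZT about comparing ignorable and nonignorable models applies here as well.

## APPENDIX: PROOFS

### Proof of Lemma 1

*The initial value.* In round $j$, let $X=\log(p/q_j)(z)$ and $X'=\log(p/q_j)(z')$. Then $Ee^{-X}\le1$ and $Ee^{X'}\le1$. The round stops exactly when $X\le X'+1$. In that case both variables are finite, $L_0-\ell=X$, and $e^{|X|}\le e^{-X}+e^{X'+1}$.

For $j\ge2$, the joint density of $(z,z')$ is at least $\min(p,q)(z)\min(p,q)(z')$. By symmetry, $\Pr(X\le X')\ge\alpha^2/2$. The number $N_0$ of rounds therefore has mean at most $3\alpha^{-2}$. Summing over rounds gives

$$
Ee^{|L_0-\ell|}\le(1+e)\sum_{j\ge1}\Pr(N_0\ge j)\le12\alpha^{-2}. \tag{A.1}
$$

*Mean and cost.* Condition on step 1, and put $r=e^{L_0-\ell}$ and $a=\int\min\{p,r(q+h)\}$. The variables $N_1,N_2,N_3$ are geometric with success probabilities $a$, $a/(2r)$, and $1/2$. A geometric variable $N$ with success probability $a$ satisfies

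$$
E\eta(N)=\sum_{j\ge1}(1-a)^j/j=-\log a .
$$

Hence the conditional mean of $L$ is $L_0-\log a+\log\{a/(2r)\}+\log2=\ell$.

Because $a\ge\alpha\min(1,r)$, the conditional mean of $N_1+N_2$ is $(1+2r)/a\le3e^{|L_0-\ell|}/\alpha$. Together with (A.1), this gives

$$
E(2N_0+N_1+N_2+N_3)\le44\alpha^{-3}.
$$

The inequalities $\eta(N)^4\le CN$ and $x^4\le24e^{|x|}$ then give $E(L-\ell)^4\le C\alpha^{-3}$. In particular, $L$ is integrable and $EL=\ell$.

*Variance.* Let $X,X'$ now refer to round 1. Since $\min(1,|x|)\le2|1-e^{\pm x}|$, both $E\min(1,|X|)$ and $E\min(1,|X'|)$ are at most $2\delta$. The event $\mathcal E=\{|X|\le\frac12,|X'|\le\frac12\}$ thus has probability at least $1-8\delta$. On $\mathcal E$, step 1 stops in round 1 and $r=e^X$.

Given step 1,

$$
\Pr(N_1>1)=\int\{p-r(q+h)\}_+\le\delta+|1-r| .
$$

If $N_2\ne N_3$, then the two tests in step 3 disagree at some trial $j\le N_3$. Since $EN_3=2$, the conditional probability of this is at most

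$$
\int|\min(q+h,p/r)-h|\le\int|p/r-h|\le\delta+|1-1/r| .
$$

On $\mathcal E$ we have $|1-r|+|1-1/r|\le3|X|$. Also, $L=L_0$ when $N_1=1$ and $N_2=N_3$. Therefore

$$
E\min(1,|L-\ell|)\le8\delta+2\delta+4E(|X|;\mathcal E)\le18\delta .
$$

Finally, $x^2\le\min(1,|x|)^{1/2}(1+x^2)$. The Cauchy–Schwarz inequality and the fourth-moment bound give $\{E(L-\ell)^2\}^2\le C\delta\alpha^{-3}$. ∎

### Proof of Lemma 2

We adapt the usual $L^1$ argument for histograms (Devroye and Györfi 1985), dropping the index $t$. For an array $f=(f_1,\dots,f_n)$ of integrable functions of $z$, let $|f|_n=n^{-1}\sum_i\int|f_i|$ and

$$
(\mathcal Tf)_i(z)=\frac{\rho(z)}{\rho(V)}\,\frac1{n_U}\sum_{l:\,y_l\in U}\int_Vf_l\qquad(y_i\in U,\ z\in V).
$$

The operator $\mathcal T$ is a linear contraction for $|\cdot|_n$. Let $E_*$ denote expectation given the data and $\hat\theta$, and let $p=(p_i)$ and $h=(h_i)$. Each $n_{UV}$ is a sum of conditionally independent indicators, so

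$$
E_*|h-\mathcal Tp|_n=\frac1n\sum_{U,V}E_*|n_{UV}-E_*n_{UV}|\le\frac1n\sum_{U,V}(E_*n_{UV})^{1/2}\le\Big(\frac{|\mathcal U_n||\mathcal V_n|}{n}\Big)^{1/2}\to0 .
$$

Let $p^*_i=p(\cdot\mid y_i;\theta_*)$. By Scheffé's lemma,

$$
\sup_{\|\theta-\theta_*\|\le\epsilon}\int|p(z\mid y;\theta)-p(z\mid y;\theta_*)|\,dz\to0\quad\text{as }\epsilon\to0,
$$

and the left side is at most 2. Dominated convergence, the law of large numbers, and (C1) give $|p-p^*|_n=o_p(1)$.

Fix $\epsilon>0$. Because the partitions generate the Borel sets, there are an index $j$ and a function $u(y,z)$, with $u/\rho$ constant on the cells of $\mathcal U_j\times\mathcal V_j$, such that $E\int|p(z\mid y;\theta_*)-u(y,z)|\,dz<\epsilon$. For $n\ge j$, the array $u_i=u(y_i,\cdot)$ is fixed by $\mathcal T$. Hence $|\mathcal Tp-p|_n\le2|p-u|_n\le2\epsilon+o_p(1)$. Since $\epsilon$ is arbitrary, $|h-p|_n=o_p(1)$. ∎

### Proof of Theorem 1

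Let $E_*$ and $\operatorname{var}_*$ be conditional on the data, the estimates, and the working densities. We work on the event that both estimates lie in their balls. Write

$$
\Delta=\hat\phi-\phi_*,\quad B_i=B(y_i),\quad\lambda_i=\lambda(y_i;\hat\phi),\quad s_i=\partial_\phi\lambda(y_i;\hat\phi),\quad v_i=\operatorname{var}_*\Lambda_i .
$$

By (C3), $\partial_\theta\ell_t$ is the conditional mean of $\partial_\theta\log g_t$. Likewise, $\partial_\theta^2\ell_t$ is the conditional mean of $\partial_\theta^2\log g_t$ plus the conditional covariance of $\partial_\theta\log g_t$. It follows that $\|\partial_\phi\lambda\|\le CB^{1/4}$, $\|\partial^2_\phi\lambda\|\le CB^{1/2}$, $E_*\psi_i=s_i$, and $E_*\hat J=-n^{-1}\sum_i\partial_\phi^2\lambda(y_i;\hat\phi)$.

Lemma 1 gives $E_*\Lambda_i=\lambda_i$ and $v_i^2\le C(\delta_{1i}+\delta_{2i})B_i$. Put $\epsilon_n=(n^{-1}\sum_iv_i^2)^{1/4}$. Since $\delta_{ti}\le2$, we always have $\epsilon_n=O_p(1)$. For any $M>0$,

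$$
\frac1n\sum_i\delta_{ti}B_i\le\frac Mn\sum_i\delta_{ti}+\frac2n\sum_iB_i\mathbf 1\{B_i>M\},
$$

so $\epsilon_n=o_p(1)$ for consistent working densities. The rest of the proof has five steps.

*Step 1: the exact statistic.* Let $\xi_n=n^{-1/2}\sum_is(y_i)$, which converges in law to $\xi$. By (C1) and (C2), expansion of the score gives $o_p(1)=\xi_n-\{J+o_p(1)\}n^{1/2}\Delta$. A second-order expansion of $R_n$ then yields

$$
n^{1/2}\Delta=J^{-1}\xi_n+o_p(1),\qquad R_n=2\sum_i\lambda_*(y_i)+\xi_n^TJ^{-1}\xi_n+o_p(1). \tag{A.2}
$$

*Step 2: the choice of branch.* We have $E_*\hat\omega=n^{-1}\sum_i\lambda_i^2$. Because $|\lambda_i-\lambda_*(y_i)|\le CB_i^{1/4}\|\Delta\|$, this mean converges in probability to $E\lambda_*^2$, and it is $O_p(n^{-1})$ for tied models. Also $\max_iv_i\le n^{1/2}\epsilon_n^2$, so

$$
\operatorname{var}_*\hat\omega=n^{-2}\sum_i(v_i^2+2v_i\lambda_i^2)=O_p(n^{-1})+O_p(n^{-1/2})E_*\hat\omega .
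$$

If the models are not tied, then $\hat\omega\to E\lambda_*^2>0$ in probability, and the first branch of (5) is used with probability tending to 1. Its error $2\sum_i(\Lambda_i-\lambda_i)$ has conditional mean zero and conditional variance at most $4n\epsilon_n^2$. This proves both assertions for such models.

From now on, let the models be tied. Then $\hat\omega=O_p(n^{-1/2})$, and the second branch is used with probability tending to 1.

*Step 3: the matrices.* The summands of $\hat G$ and $\hat J$ have conditional second moments at most $CB_i$, so both matrices are within $O_p(n^{-1/2})$ of their conditional means. We have $E_*\hat G=n^{-1}\sum_is_is_i^T$ and $\|s_i-s(y_i)\|\le CB_i^{1/2}\|\Delta\|$. Moreover, $ss^T$ and $\partial_\phi^2\lambda(y;\phi_*)$ are square integrable, and the third derivatives of $\lambda$ are bounded by $CB$. Hence

$$
\hat G=G+O_p(n^{-1/2}),\qquad\hat J=J+O_p(n^{-1/2}).
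$$

Suppose that $\hat M=M+O_p(n^{-1/2})$, where both matrices are symmetric and $M$ is fixed. Then $\hat M^\dagger=M^++O_p(n^{-1/2})$, where $M^+$ is the Moore–Penrose inverse. To see this, note that by Weyl's inequality the eigenvalues kept by $\dagger$ are, with probability tending to 1, exactly those near the nonzero eigenvalues of $M$. On that event,

$$
\hat M^\dagger=\frac1{2\pi\mathrm i}\oint\zeta^{-1}(\zeta I-\hat M)^{-1}d\zeta ,
$$

where the integral is over fixed small circles around those eigenvalues. This expression is Lipschitz in $\hat M$ near $M$.

Let $P=I-G^+G$, $W=PJP$, and $K=J-JW^+J$. Applying the preceding fact to $\hat G$ and then to $\hat P\hat J\hat P$ gives $\hat G^\dagger=G^++O_p(n^{-1/2})$ and $\hat K=K+O_p(n^{-1/2})$.

*Step 4: the regression coefficients.* Since $\lambda_*=0$, we have $|\lambda_i|\le CB_i^{1/4}\|\Delta\|$ and $|\lambda_i-s(y_i)^T\Delta|\le CB_i^{1/2}\|\Delta\|^2$. The variables $\psi_i$ and $\Lambda_i$ are conditionally independent. Thus

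$$
E_*\hat\gamma=\frac1n\sum_is_i\lambda_i=G\Delta+O_p(n^{-1}),
$$

and, by the Cauchy–Schwarz inequality,

$$
E_*\|\hat\gamma-E_*\hat\gamma\|^2\le\frac C{n^2}\sum_iB_i^{1/2}(v_i+\lambda_i^2)=O_p(\epsilon_n^2/n+n^{-2}).
$$

Combining these bounds with (A.2) and step 3, we obtain

$$
n^{1/2}\hat x=(I-P)J^{-1}\xi_n+O_p(\epsilon_n)+o_p(1). \tag{A.3}
$$

*Step 5: the unidentified directions.* The matrix $P$ projects onto the kernel of $G$, so $E\|Ps(y)\|^2=0$ and $P\xi_n=0$ almost surely. Put $u=J^{-1}\xi_n$, $a=Pu$, and $x=u-a$. Then $PJu=0$, and hence $a^TJu=0$. Consequently,

$$
x^TJx=u^TJu+a^TWa,\qquad PJx=-Wa .
$$

Because $W^+=PW^+P$, we have $x^TJW^+Jx=a^TWW^+Wa=a^TWa$. Subtracting gives the exact identity

$$
x^TKx=u^TJu=\xi_n^TJ^{-1}\xi_n .
$$

It holds whether or not $W$ is invertible on the kernel of $G$, so no assumption on how the two models intersect is needed. By (A.3) and (A.2), $n\hat x^T\hat K\hat x=R_n+O_p(\epsilon_n)+o_p(1)$. This proves both assertions for tied models. ∎

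### Proof of Theorem 2

By (A.2) and Theorem 1a, $\hat R_n=2nE\lambda_*+O_p(n^{1/2})$ in all cases, and $\hat R_n=O_p(1)$ for tied models. Parts a–c follow.

For part d, first consider a pair that is not tied. If $E\lambda_*\neq0$, then $n^{-1}\mathrm{dIC}_{21}\to2E\lambda_*$ in probability. If $E\lambda_*=0$, then $n^{-1/2}R_n$ has a nondegenerate normal limit, and its distribution function converges uniformly. Also, $n^{-1/2}c_{21}$ is nonrandom up to $o_p(1)$. In either case,

$$
\lim_{\epsilon\downarrow0}\limsup_n\Pr(|\mathrm{dIC}_{21}|\le\epsilon n^{1/2})=0. \tag{A.4}
$$

By Theorem 1b, the exact and estimated differences therefore diverge in absolute value and have the same sign, with probability tending to 1. For a tied pair, they differ by $o_p(1)$.

Thus, for each $\epsilon>0$, with probability tending to 1, the following implications hold for all $s$ and $t$:

$$
\mathrm{dIC}_{ts}\le0\ \Rightarrow\ \widehat{\mathrm{dIC}}_{ts}\le\epsilon,\qquad
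\widehat{\mathrm{dIC}}_{ts}\le\epsilon\ \Rightarrow\ \mathrm{dIC}_{ts}\le2\epsilon .
$$

Let $t_0$ minimize $\mathrm{IC}_t$. The first implication gives $\max_s\widehat{\mathrm{dIC}}_{t_0s}\le\epsilon$, so $\widehat{\mathrm{dIC}}_{\hat tt_0}\le\epsilon$ by (6). The second then gives $\mathrm{IC}_{\hat t}-\mathrm{IC}_{t_0}\le2\epsilon$, which proves (7).

For part e, note that a quadratic form in a centered normal vector either vanishes almost surely or has a continuous distribution. The hypothesis and (A.2) therefore give, for every tied pair of distinct candidates,

$$
\lim_{\epsilon\downarrow0}\limsup_n\Pr(|\mathrm{dIC}_{21}|\le\epsilon)=0 .
$$

By (A.4), the same is true for the other pairs. Together with (7), this proves part e. ∎

### Proof of Theorem 3

We use random signs, as in lower bounds for numerical integration (Bakhvalov 1959), and superpose scales to obtain a single function, as in slow-rate theorems (Devroye and Györfi 1985).

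Any query can be simulated by rejection sampling with at most four evaluations of $b$ on average. Stop the procedure after $m_n'=\lceil\{n(m_n+1)\}^{1/2}\rceil=o(n)$ evaluations. By Markov's inequality, this changes its output with probability $o(1)$, uniformly in $b$. We may therefore assume that it makes at most $m_n'$ evaluations and no other queries.

Choose $n_1<n_2<\cdots$ so that $\tau_j=2^{j+2}n_j^{-1/2}\le1/2$ and $m'_{n_j}\tau_j^2\to0$. Divide $I_j=(2^{-j},2^{1-j}]$ into $n_j^2$ equal cells. Independently for each $j$, draw a fair bit $\iota_j$, and give the cells of $I_j$ conditionally iid signs $\sigma=\pm1$ with mean $\iota_j\tau_j$. Set $b=1/2+\sigma/4$ on each cell.

Fix $j$, write $n=n_j$ and $\iota=\iota_j$, and condition on $b$ outside $I_j$. All bounds below are uniform in this conditioning. Let $\pi=\int b$ and $\pi_0=2^{-j-1}+\int_{I_j^c}b$, so that $\pi_0\in[1/4,3/4]$. Given $\iota$, the variable $\pi$ has mean $\pi_0+\iota n^{-1/2}$ and standard deviation at most $1/n$.

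Bernoulli samples of size $n$ with means $\pi$ and $\pi'$ bounded away from 0 and 1 differ by $O(n^{1/2}|\pi-\pi'|)$ in total variation. At a cost of $o(1)$, we may thus take the data to be Bernoulli with mean $\pi_0+\iota n^{-1/2}$, independent of the signs given $\iota$.

The signs revealed at successive new cells of $I_j$ are then iid with mean $\iota\tau_j$ and independent of the data. The laws of $m_n'$ such signs under $\iota=0$ and $\iota=1$ have Kullback–Leibler divergence $O(m_n'\tau_j^2)=o(1)$. Hence, up to $o(1)$, the probability of selecting $\mathcal M_2$ given the data is one and the same function $\chi$ of the data for both values of $\iota$.

On the event $\mathcal E=\{n^{1/2}|\bar y-\pi_0|\le0.1\}$,

$$
\mathrm{AIC}_1-\mathrm{AIC}_2=\frac{\{n^{1/2}(\bar y-\pi_0)-\iota\}^2}{\pi_0(1-\pi_0)}-2+o_p(1).
$$

The right side is at most $-1.9+o_p(1)$ if $\iota=0$ and at least $1.2+o_p(1)$ if $\iota=1$. Let $P_\iota$ be the law of the data. By the normal approximation and a Taylor expansion of the Bernoulli likelihood ratio, there is a constant $c\in(0,1)$ such that, for large $j$, $P_0(\mathcal E)\ge c$ and $dP_1/dP_0\ge c$ on $\mathcal E$. The probability that the selected AIC exceeds the minimum by more than 1 is therefore at least

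$$
\frac12\int_{\mathcal E}\chi\,dP_0+\frac12\int_{\mathcal E}(1-\chi)\,dP_1-o(1)\ge\frac{c^2}2-o(1).
$$

This bound holds on average over $b$ at the sample sizes $n_j$. By the reverse Fatou lemma, there is a fixed $b$ for which the upper limit of the probability is at least $c^2/2$. ∎

### Proof of Theorem 4

Let $\mathbb G_nv=n^{-1/2}\sum_i\{v(y_i)-\int v\,dF\}$. We use the following facts about an $F$-Donsker class $\mathcal W$ with a square-integrable envelope (van der Vaart and Wellner 1996, Corollary 2.3.12 and Lemma 2.10.14). The class is totally bounded in $L^2(F)$, and its squares satisfy a uniform law of large numbers. Moreover, with $\mathcal W^\epsilon=\{v-v':v,v'\in\mathcal W,\ \|v-v'\|<\epsilon\}$,

$$
\lim_{\epsilon\downarrow0}\limsup_nE\sup_{u\in\mathcal W^\epsilon}|\mathbb G_nu|=0. \tag{A.5}
$$

*Step 1: the likelihood.* This step follows Gassiat (2002) and Liu and Shao (2003). Fix a correct model, and let $w=w_{\hat\theta_t}$ and $v_n=2n^{1/2}w$. Since $\int(1+w)^2dF=1$, we have $\int w\,dF=-\|w\|^2/2$. Therefore

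$$
0\le2\sum_i\log\{1+w(y_i)\}\le2n^{1/2}\|w\|\sup_{v\in\mathcal W_t}|\mathbb G_nv|-n\|w\|^2 .
$$

It follows that $\|v_n\|=O_p(1)$. The envelope gives $\max_i|w(y_i)|=o_p(1)$, and the uniform law of large numbers gives $\sum_iw(y_i)^2=n\|w\|^2+o_p(1)$. Expanding the logarithm, we obtain

$$
2\sum_i\{\ell_t(y_i;\hat\theta_t)-\log f(y_i)\}=2\mathbb G_nv_n-\|v_n\|^2+o_p(1)=O_p(1). \tag{A.6}
$$

By Lemma 1, $\sum_iL_{ti}=\sum_i\ell_t(y_i;\hat\theta_t)+O_p(n^{1/2})$ for every model. Together with (A.6) and (D2), this proves the assertion about the retained models.

*Step 2: the grouped statistic.* Let $M_n=|\mathcal U_n|$ and $D_U=nF(U)+n^{3/4}$. Define $\langle x,x'\rangle=\sum_Ux_Ux_U'/D_U$, with associated norm $|\cdot|_D$. Let $\hat F_t$ be the fitted law. Then $n_U-n\tilde F_t(U)=a_U-b_U-r_U-\zeta_U$, where

$$
a_U=n_U-nF(U),\quad b_U=n^{1/2}\!\int_Uv_n\,dF,\quad r_U=n\!\int_Uw^2dF,\quad\zeta_U=n\{\tilde F_t(U)-\hat F_t(U)\}.
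$$

We have $E|a|_D^2\le M_n$, $|b|_D\le\|v_n\|$, and $|r|_D=O_p(n^{-3/8})$. Since $\max_Un\hat F_t(U)/D_U=O_p(1)$, the conditional mean of $|\zeta|_D^2$ is $O_p(nM_n/m_n)$.

In addition, $E\sum_Ua_U^2\le n$, so the denominators in (8) equal $D_U\{1+O_p(n^{-1/4})\}$ uniformly in $U$. The two growth conditions on $M_n$ now give

$$
T_t=|a|_D^2-2\langle a,b\rangle+|b|_D^2+o_p(1). \tag{A.7}
$$

Let $\Pi_n$ be conditional expectation under $F$ given $\mathcal U_n$. Let $\kappa_n$ be the function equal to $nF(U)/D_U$ on $U$, and put $\Gamma_nv=\kappa_n\Pi_nv$. Then

$$
\langle a,b\rangle=\mathbb G_n(\Gamma_nv_n),\qquad|b|_D^2=\int v_n\,\Gamma_nv_n\,dF .
$$

*Step 3: removing the grouping.* Each $\Gamma_n$ is a contraction of $L^2(F)$, and $\int(1-\kappa_n)\,dF\le M_nn^{-1/4}\to0$. By martingale convergence, $\|\Gamma_nv-v\|\to0$ for each fixed $v$. By total boundedness, this convergence is uniform on $\mathcal W_t$. Hence $|b|_D^2=\|v_n\|^2+o_p(1)$.

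For fixed $v$, Chebyshev's inequality gives $\mathbb G_n(\Gamma_nv-v)=o_p(1)$. To make this uniform, let $\sigma_i$ be independent fair signs, and take suprema over $u\in\mathcal W_t^\epsilon$. Then

$$
\begin{aligned}
E\sup|\mathbb G_n\Gamma_nu|&\le2E\sup\Big|n^{-1/2}\sum_i\sigma_i\Pi_nu(y_i)\Big|\\
&\le2E\sup\Big|n^{-1/2}\sum_i\sigma_iu(y_i)\Big|\le4E\sup|\mathbb G_nu|+2\epsilon .
\end{aligned}
$$

The first inequality uses symmetrization and the contraction principle, since $0\le\kappa_n\le1$. The second is Jensen's inequality, conditionally on the signs and on the cells containing the $y_i$. The third is desymmetrization, together with $|\int u\,dF|\le\epsilon$.

A finite $\epsilon$-net and (A.5) now give $\sup_{v\in\mathcal W_t}|\mathbb G_n(\Gamma_nv-v)|=o_p(1)$. Hence $\langle a,b\rangle=\mathbb G_nv_n+o_p(1)$. Comparing (A.6) and (A.7), we find that

$$
T_t=|a|_D^2+2\sum_i\log f(y_i)-2\sum_i\ell_t(y_i;\hat\theta_t)+o_p(1).
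$$

The first two terms do not depend on $t$, which proves the stated expansion. When the penalties are $o_p(n)$, the minimizer of $\mathrm{IC}_t$ is a correct model with probability tending to 1, and (7) follows. ∎

### Proof of Proposition 1

Let $y$ be Bernoulli with mean $1/2$. In $\mathcal M_1$, $y$ has this law and $z$ is an independent standard normal variable. In $\mathcal M_2$, $y$ is Bernoulli with a free mean, and $z$ is independent of $y$ with density

$$
p=1+\frac12\sum_{j\ge1}r_j\quad\text{on }(0,1].
$$

Here $r_j$ is a square wave with values $\pm1$ and a whole number of periods on $I_j=(2^{-j},2^{1-j}]$, and it vanishes elsewhere. Conditions (C1)–(C4) hold with a standard normal reference density.

Choose $j(n)\to\infty$ so slowly that $n2^{-2j(n)-4}>c_{21}$ for all large $n$. Let $K_j$ be the largest $k_n$ with $j(n)=j$, or zero if there is none.

Whatever the periods, $p$ has mean in $[0,1]$ and variance in $[1/24,1]$. The Hermite densities of order at most $K_j$ whose normal factors have such means and variances lie in a compact subset of $L^1$. By the Riemann–Lebesgue lemma, we can give $r_j$ so many periods that $|\int r_j\tilde g|\le2^{-j-2}$ for all these densities $\tilde g$. Since $\int r_jp=2^{-j-1}$, it follows that $\int|p-\tilde g|\ge2^{-j-2}$. Pinsker's inequality then gives $\mathrm{KL}(p,\tilde g)\ge2^{-2j-5}$.

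The Hermite approximation is exact for $\mathcal M_1$, and $R_n\le0$. By (2), the criterion for $\mathcal M_2$ minus that for $\mathcal M_1$ is at most $c_{21}-n2^{-2j(n)-4}$, which is negative for all large $n$. ∎
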